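# When are all Bayes factors e-values? Model-averaged hypothesis testing and the Lovász local lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model averaging uses one prior to produce a Bayes factor against every null hypothesis in a regression. Each Bayes factor has mean one when the nuisance coefficients are drawn from the prior. To be an e-value, and so carry a finite-sample frequentist guarantee, its mean must be at most one for every value of those coefficients. We ask whether a single prior can achieve this for all hypotheses at once. In the normal linear model, the answer is given by the Lovász local lemma. Join two variables when their partial correlation is non-zero. For every graph, and almost every design with that graph, such a prior exists with given exclusion probabilities if and only if those probabilities satisfy Shearer's condition. The prior is built from random heaps of projections and gives every model positive probability. The same condition governs the worst-case mean posterior odds of an arbitrary prior in large samples. For every design with $\nu$ variables and no zero partial correlation, a valid prior excludes at most one variable on average. Moreover, under any prior, some variable has worst-case null mean posterior odds of at least $\nu-1$ in the limit.

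*Keywords*: Bayesian model averaging, closed testing procedure, compatible priors, e-values, heaps of pieces, Lovász local lemma

## 1. Introduction

Fryer, Arning and Wilson (2023) showed that thresholding model-averaged posterior odds is a closed testing procedure. Their method, Doublethink, quantifies the familywise error rate (FWER) by a large-sample approximation that is in general pointwise in the parameters. They also gave a finite-sample bound by Markov's inequality (their Definition 12), following the e-value approach of Vovk and Wang (2021). That bound holds only on average over the prior, because each null hypothesis leaves the untested coefficients free. Could the prior be chosen so that the argument applies at every parameter value?

For one hypothesis the answer is known. Given a prior on the alternative, the null distribution that makes the Bayes factor an e-value is its reverse information projection (Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025). Projection and conditioning have also long been compared as ways to pass a prior to a submodel (McCulloch and Rossi, 1992; Dawid and Lauritzen, 2001; Consonni and Veronese, 2008). With independent test statistics and a product prior, posterior probabilities yield e-values for many hypotheses at once, as Lin and Tokdar (2026) observe. For correlated regression, Rognon-Vael and Rossell (2026) obtain e-values by maximizing the null likelihood, permuting, or transforming $p$-values. They retain all control variables, noting that model averaging forfeits exact error control.

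The difficulty is that the hypotheses share a prior. A model belongs to the null of one test and the alternative of another, so repairing one Bayes factor disturbs the rest.

In this paper we determine when all the repairs can be made together. The criterion is Shearer's (1985) optimal form of the Lovász local lemma, applied to the partial correlation graph. We first reduce validity to an identity between measures, then state the main equivalence. We then describe a simple family of valid priors and prove a bound that has no exceptional designs.

## 2. A Bayes factor is an e-value when conditioning the prior equals projecting it

**Definition 1 (Regression problem and its graph).** Consider a full-rank normal linear model with known variance and coefficients $\beta\in\mathbb R^\nu$, indexed by $V=\{1,\dots,\nu\}$. Scale the variables so that the least squares estimator, which is sufficient, satisfies
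$$\hat\beta\sim\mathcal N_\nu(\beta,R/n),$$
where $R$ is a positive definite correlation matrix, held fixed as $n$ varies. For $i\ne j$, the partial correlation of variables $i$ and $j$ given the others is $-R_{ij}$. The graph $G$ joins $i$ and $j$ when $R_{ij}\neq0$.

We use the inner product $\langle a,b\rangle=a^TR^{-1}b$. The $j$th column $r_j$ of $R$ satisfies $\langle r_j,b\rangle=b_j$. For non-empty $J\subseteq V$, the null hypothesis is
$$\omega_J=\{\beta:\beta_j=0\ \ \forall\, j\in J\}.$$
Its orthogonal complement is $E_J=\operatorname{span}\{r_j:j\in J\}$, and $P_J$ denotes orthogonal projection onto $\omega_J$. In particular,
$$P_jb=b-b_jr_j. \tag{1}$$
A *model* specifies exactly which coefficients are zero.

**Definition 2 (Model-averaged Bayes factors and e-values).** A prior $\Pi$ is any probability measure on $\mathbb R^\nu$. Write $q_J=\Pi(\omega_J)$, so that $q_j$ is the *exclusion probability* of variable $j$. When $0<q_J<1$, the prior odds, posterior odds and Bayes factor against $\omega_J$ are
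$$\mu_J=\frac{1-q_J}{q_J},\qquad \mathrm{PO}_J=\frac{\Pi(\omega_J^{\mathsf c}\mid\hat\beta)}{\Pi(\omega_J\mid\hat\beta)},\qquad \mathrm{BF}_J=\frac{\mathrm{PO}_J}{\mu_J}.$$
The Bayes factor is an *e-value* if $\mathbb E_\beta[\mathrm{BF}_J]\le1$ for all $\beta\in\omega_J$. We write $P_J\Pi$ for the image of $\Pi$ under $P_J$, and $\Pi|_B$ for its unnormalized restriction to $B$.

**Theorem 1 (Worst-case mean of the posterior odds).** Let $0<q_J<1$.

(a) If $\mathrm{BF}_J$ is an e-value at one sample size, then
$$\Pi|_{\omega_J}=q_J\,P_J\Pi. \tag{2}$$
Conversely, (2) implies $\mathbb E_\beta[\mathrm{BF}_J]=1$ for all $\beta\in\omega_J$ and all $n$.

(b) In general, with $\inf\emptyset=\infty$,
$$A_J:=\lim_{n\to\infty}\ \sup_{\beta\in\omega_J}\mathbb E_\beta[\mathrm{PO}_J]=\inf\{A:\ P_J\Pi\le(1+A)\,\Pi\}. \tag{3}$$

*Proof.* Part (a) is essentially the normal case of the result of Grünwald et al. (2024). See Appendix A for a direct proof of both parts. ∎

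**Example 1 (Conventional priors).** When $R=I$, the Doublethink prior makes the coefficients independent, and (2) holds for all $J$.

Suppose instead that variable $j$ has two neighbours in $G$. Then $P_j$ sends the $j$th coordinate axis to a line that is not a coordinate axis. Take any prior that has a density within each model and gives each model positive probability. It puts no mass on that line away from the origin, whereas its projection does. Hence $A_j=\infty$.

## 3. Shearer's condition determines when all Bayes factors can be e-values

**Definition 3 (Shearer's region).** A set of vertices is *independent* if it contains no edge. For $W\subseteq V$ and weights $z_j\ge0$, put
$$Z_W(z)=\sum_{I\subseteq W\ \text{independent}}(-1)^{|I|}\prod_{j\in I}z_j .$$
Shearer's region $\mathcal S(G)$ consists of those $z$ for which $Z_W(z)>0$ for every $W\subseteq V$.

Shearer (1985) proved that these are exactly the probabilities at which events with dependency graph $G$ can always be simultaneously avoided. See also Scott and Sokal (2005).

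**Definition 4 (Generic design).** A design is *generic* if the entries $R_{ij}$ on the edges of $G$ are algebraically independent over $\mathbb Q$. For each $G$, Lebesgue-almost every correlation matrix with graph $G$ is generic.

**Theorem 2 (Simultaneous validity of model-averaged Bayes factors).** Let the design be generic with graph $G$, and let $z\in(0,1)^\nu$. The following are equivalent.

1. $z\in\mathcal S(G)$.
2. Some prior gives all $2^\nu$ models positive probability, has exclusion probabilities $q_j=z_j$, and makes all $2^\nu-1$ Bayes factors e-values at every sample size.
3. Some prior with $0<q_j<1$ has $A_j\le(1-z_j)/z_j$ for all $j$.

The prior in statement 2 can be chosen to dominate a positive multiple of any given distribution $\Gamma$ with a density on $\mathbb R^\nu$.

*Proof.* Statement 2 implies 3 by definition. See Appendix B for $3\Rightarrow1$, and Appendix C for $1\Rightarrow2$. ∎

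Statement 3 concerns only tests of single variables, and places no further condition on the prior odds. So Shearer's condition also limits how nearly valid any other prior can be in large samples. Table 1 evaluates the condition when the prior odds of inclusion are equal.

| Partial correlation graph | Attainable common prior odds $\mu=(1-z)/z$ |
|---|---|
| No edges | $\mu>0$ |
| Path on $\nu$ vertices | $\mu>4\cos^2\{\pi/(\nu+2)\}-1$, which tends to $3$ |
| Disjoint cliques, the largest of size $k$ | $\mu>k-1$ |
| Complete graph | $\mu>\nu-1$ |

*Table 1.* Thresholds from Theorem 2. A clique of size $k$ has $Z=1-kz$, and paths satisfy $Z_k=Z_{k-1}-zZ_{k-2}$.

**Corollary 1 (Finite-sample control of the FWER).** Under a prior as in statement 2, the following hold for every $n$ and $\beta$.

(a) Rejecting each $\omega_J$ with $\mathrm{PO}_J\ge\tau$ has FWER at most $\mu_V/\tau$.

(b) The closed testing procedure with local tests $\mathrm{BF}_J\ge1/\alpha$ has FWER at most $\alpha$.

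If $\Gamma$ has a positive density, the tests are also consistent: $n^{-1}\log\mathrm{BF}_J\to\frac12\|\beta-P_J\beta\|^2$ in probability.

*Proof.* In either procedure, a false rejection entails rejecting the intersection of the true nulls. For (a), this is Theorem 1 of Fryer et al. (2023). Apply Markov's inequality and $\mu_J\le\mu_V$. The last claim follows from Laplace's principle, since $\Pi|_{\omega_J^{\mathsf c}}$ has support $\mathbb R^\nu$ and, by (2), $\Pi|_{\omega_J}$ has support $\omega_J$. ∎

## 4. Random heaps of projections give explicit valid priors

The role of Shearer's condition is easiest to see if we do not require every model to have positive probability.

**Definition 5 (Heaps).** A *heap* on a finite graph is a word in its vertices, where two words are identified if they differ by exchanges of consecutive non-adjacent letters (Cartier and Foata, 1969; Viennot, 1986). Heaps form a cancellative monoid under concatenation. A vertex is *on top* if it has an occurrence with no neighbour after it. The weight $z^h$ of a heap $h$ is the product of the weights of its letters.

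We use the known identity
$$\sum_hz^h=1/Z_V(z)<\infty,\qquad z\in\mathcal S(G). \tag{4}$$
It is due to Cartier and Foata as an identity of formal series. The series converges because $Z_V$ has no zero on the closed polydisc with radii $z$ (Scott and Sokal, 2005, Theorem 2.10).

**Theorem 3 (Heap prior).** Suppose that the design is generic, or that $G$ is complete, or that $R_{ij}\le0$ for all $i\neq j$. Let $z\in\mathcal S(G)$ be positive and let $\Gamma$ have a density. Write $P_h$ for the map that applies the projections $P_j$ in the order listed by $h$. Then
$$\Pi=Z_V(z)\sum_hz^h\,P_h\Gamma$$
is a prior. For every non-empty independent $J$, it has $q_J=\prod_{j\in J}z_j$ and $\mathrm{BF}_J$ is an e-value. Every other $J$ has $q_J=0$.

*Proof.* Projections at non-adjacent vertices commute, so $P_h$ is well defined, and $\Pi$ has mass one by (4). We claim that row $j$ of $P_h$ vanishes exactly when $j$ is on top. By (1), it vanishes if $j$ is on top. For the converse, consider the three cases.

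- If $R_{ij}\le0$, apply $P_h$ to a positive vector. By (1) and induction, the result is non-negative and is zero only on top.
- The generic case follows, because the entries of $P_h$ are integer polynomials in the edge entries.
- If $G$ is complete, $P_i$ maps $\omega_j$ bijectively onto $\omega_i$. So a heap ending in $j$ has image $\omega_j$.

Thus $P_h\Gamma$ is carried by $\omega_J$ if all of $J$ is on top, and gives $\omega_J$ no mass otherwise. Only independent sets can be on top. The heaps with $J$ on top arise, once each, by appending $J$ to an arbitrary heap. This gives (2). ∎

To sample this prior, draw coefficients from $\Gamma$, then delete variables in the order given by a random heap. At each deletion, all other variables absorb as much of the lost signal as they can.

## 5. Valid priors cannot be sparse when all partial correlations are non-zero

Observational data rarely have a partial correlation of exactly zero. For this case we can remove the assumption of a generic design.

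**Theorem 4 (Clique bound for every design).** For any design, any clique $C$ of $G$, and any prior with $0<q_j<1$ for $j\in C$,
$$\sum_{j\in C}\frac1{1+A_j}\le1 .$$
In particular, if $\mathrm{BF}_j$ is an e-value for each $j\in C$, then $\sum_{j\in C}q_j\le1$. When $G$ is complete, the constant $1$ is sharp for every design.

*Proof.* See Appendix D. Sharpness follows from Theorem 3. ∎

**Corollary 2 (Factorial decay of the prior on sparse models).** Let the design be generic with complete graph. Any prior as in statement 2 of Theorem 2 excludes $k$ or more variables with probability at most $1/k!$.

*Proof.* The regression that omits $J$ has covariance given by a Schur complement of $R$, whose entries are non-zero by genericity. Since $P_{J\cup j}P_J=P_{J\cup j}$, the prior $\Pi(\cdot\mid\omega_J)=P_J\Pi$ satisfies (2) in that regression, with exclusion probabilities $q_{J\cup j}/q_J$. Theorem 4 gives $\sum_{j\notin J}q_{J\cup j}\le q_J$. Summing over $J$ and inducting gives $\sum_{|J|=k}q_J\le1/k!$. ∎

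**Example 2 (Fifteen biomarkers).** Fryer et al. (2023) analysed $\nu=15$ biomarkers with prior odds $\mu=0.1$. Treat the variance as known, and suppose that no partial correlation is exactly zero. Then for any prior with these marginal odds, some biomarker has $A_j\ge14$. The worst-case null mean of its Bayes factor tends to at least $140$. No choice of effect size distributions, or of dependence between inclusions, avoids this.

## 6. Discussion

One coherent prior can supply an exact e-value for every hypothesis in a correlated regression. The cost is sparsity. In a generic design, that cost depends only on which partial correlations vanish, and not on the sizes of the others. For a complete graph, Corollary 2 gives $\mu_V\ge\nu!-1$. The common threshold of Corollary 1(a) is then demanding, which favours the procedure in Corollary 1(b).

Equation (2) explains the link with the local lemma. It says that projection turns the prior into the prior conditioned on $\beta_j=0$. Read backwards, this is a resampling oracle for that event, in the sense of Harvey and Vondrák (2020). In that literature, Shearer's condition suffices for all instances and is necessary for extremal ones, in which adjacent events are disjoint (Shearer, 1985; Kolipaka and Szegedy, 2011). Appendix B shows that in generic regression, every valid prior contains an extremal instance.

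There are several limitations. We assumed normal errors, a known variance and a fixed sample size, and we have not studied posterior computation. The impossibility results concern means of posterior odds. They do not say that a sparse prior has a large FWER at a particular threshold, and the limit (3) may be approached slowly. Finally, some exceptional designs remain. Statements 1 and 3 of Theorem 2 are equivalent whenever $R_{ij}\le0$ for all $i\ne j$, by Theorem 3 and Appendix B. They are also equivalent for every complete graph design, except possibly on the boundary $\sum_jz_j=1$. We do not know whether Theorem 2 holds for all non-generic designs.

---

# Supplementary information

## Appendix A. Proof of Theorem 1

*Step 1. Integrate out the tested directions.* Put $Q=P_J\Pi$, $\Pi_J=\Pi|_{\omega_J}$ and $u=P_J\hat\beta$. Let $\varphi_n(u)\propto e^{-n\|u\|^2/2}$ be the normal density on $\omega_J$.

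The likelihood at $b$ is $\varphi_n(u-P_Jb)$ times a normal density for $\hat\beta-u$ centred at $b-P_Jb$. Under $\beta\in\omega_J$, the vector $\hat\beta-u$ is centred and independent of $u$. Integrating over it gives
$$\mathbb E_\beta[1+\mathrm{PO}_J]=\int_{\omega_J}\varphi_n(u-\beta)\,\frac{\varphi_n*Q(u)}{\varphi_n*\Pi_J(u)}\,du. \tag{A1}$$

*Step 2. Part (a).* If (2) holds, the ratio in (A1) equals $1/q_J$, so $\mathbb E_\beta[\mathrm{PO}_J]=\mu_J$.

Conversely, suppose (A1) is at most $1/q_J$ throughout $\omega_J$. Average over $\beta\sim Q$. The probability densities $g=\varphi_n*Q$ and $f=\varphi_n*\Pi_J/q_J$ then satisfy $\int g^2/f\le1$, or equivalently $\int(g-f)^2/f\le0$. Hence $f=g$. Gaussian convolution is injective, so (2) holds.

*Step 3. Part (b).* If $Q\le c\,\Pi$, then $Q\le c\,\Pi_J$, and (A1) is at most $c$ for all $n$. It remains to show that $Q\le c\,\Pi_J$ whenever (A1) is at most $c$ throughout $\omega_J$ along some sequence $n\to\infty$.

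Let $B_\delta(b)$ denote the ball of radius $\delta$ about $b$. Suppose that $b\in\operatorname{supp}Q$ lies at distance $4\delta>0$ from $\operatorname{supp}\Pi_J$. On $B_\delta(b)$, the ratio in (A1) is at least $Q(B_\delta(b))e^{5n\delta^2/2}$. This contradicts the bound at $\beta=b$. Therefore $\operatorname{supp}Q\subseteq\operatorname{supp}\Pi_J$.

For bounded continuous $\psi\ge0$, integrate (A1) against $\psi\,\Pi_J$ to obtain
$$\int\mathbb E_b\!\left[\frac{\varphi_n*(\psi\Pi_J)(u)}{\varphi_n*\Pi_J(u)}\right]dQ(b)\le c\int \psi\,d\Pi_J .$$
The ratio is the posterior mean of $\psi$ under $\Pi_J$. If $b\in\operatorname{supp}\Pi_J$ and $u\in B_\delta(b)$, that posterior has mass at most $e^{-5n\delta^2/2}/\Pi_J(B_\delta(b))$ outside $B_{4\delta}(b)$. So the expectation tends to $\psi(b)$. Bounded convergence gives $\int\psi\,dQ\le c\int\psi\,d\Pi_J$. ∎

## Appendix B. Proof of Theorem 2: necessity

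We allow the design either to be generic or to have $R_{ij}\le0$ for $i\ne j$. By Theorem 1(b), statement 3 implies
$$z_j\,P_j\Pi\le\Pi,\qquad j\in V. \tag{B1}$$

*Step 1. Reductions.* By (1), the marginal law of $\beta_W$ satisfies (B1) for the matrix $R_{WW}$. It is not concentrated at $0$, because $q_j<1$. Also, $Z_W$ factorizes over components of $G$, and an isolated vertex needs only $z_j<1$. So we may assume that $G$ is connected and $\nu\ge2$.

A *product* will mean any finite product of the $P_j$, including the identity. Let
$$\mathcal C=\{b:\ \text{the zero set of }Tb\text{ is independent in }G\text{ for every product }T\}.$$
This Borel set is preserved by every $P_j$. On $\mathcal C$, applying $P_l$ adds $l$ to the zero set, removes the neighbours of $l$, and changes nothing else.

Let the *sweep* $S_j$ apply each $P_l$ once, in order of decreasing graph distance from $j$. Every $l\ne j$ is followed by a neighbour. Hence
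$$S_jb\ \text{ has zero set }\{j\}\ \text{ for all }b\in\mathcal C. \tag{B2}$$

Steps 2 and 3 show that every $b\ne0$ is sent into $\mathcal C$ by some product.

*Step 2. Non-positive off-diagonal entries.* Each $P_j$ is now a non-negative matrix. For $b\ge0$, call an edge *covered* if $b$ is positive at one of its endpoints.

If $b_j=0$, then $P_j$ does nothing. If $b_j>0$, then $P_j$ makes all neighbours of $j$ positive and decreases no coordinate except $j$. So covered edges stay covered. Also, each sweep covers every edge that shares a vertex with a covered edge. Enough sweeps therefore send every non-zero $b\ge0$ into $\mathcal C$.

By (B2), some power $T$ of $S_1$ maps $\mathbb R^\nu$ into $\omega_1$ and acts there as a strictly positive matrix. By Perron's theorem,
$$\lambda^{-k}T^kb\to\ell(b)\,v,\qquad k\to\infty,$$
where $\lambda>0$, $\ell$ is a non-zero linear functional, and $v_i>0$ for $i\neq1$. If $\ell(b)\ne0$, one of $\pm T^kb$ is eventually positive in every coordinate except the first. Then $T^kb\in\mathcal C$.

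For arbitrary $b\neq0$, consider the span of $Ub$ over all products $U$. By (1), it contains $r_j$ whenever it contains a vector with non-zero $j$th coordinate. Since $G$ is connected, it contains every $r_j$. So $\ell(Ub)\ne0$ for some $U$, as required.

*Step 3. Generic entries.* Choose a generic correlation matrix $R'$ with graph $G$ and small negative edge entries. The field isomorphism $\mathbb Q(R)\to\mathbb Q(R')$ extends to an embedding of $\mathbb Q(R,b)$ in $\mathbb C$. Let $b'$ be the image of $b$, and let $b''$ be its real or imaginary part, chosen to be non-zero.

For any product $U$, with counterpart $U'$ under $R'$, the vectors $Ub$ and $U'b'$ have the same zero set. That set is contained in the zero set of $U'b''$. So a product sending $b''$ into $\mathcal C$ under $R'$, supplied by Step 2, also sends $b$ into $\mathcal C$ under $R$.

*Step 4. Shearer's recursion in reverse.* There are countably many products, so iterating (B1) gives $\Pi(\mathcal C)>0$. The restriction $\Pi|_{\mathcal C}$ also satisfies (B1). Let $\eta$ be the probability measure proportional to $e^{-\|b\|^2}\,\Pi|_{\mathcal C}(db)$, and put
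$$p_W=\eta(b_i\neq0\ \ \forall\, i\in W).$$
By (B1) and (B2), $p_W>0$ for every proper subset $W$ of $V$.

Fix $j\in W$. Let $W'$ be $W$ with $j$ and its neighbours removed, and let $F$ be the event that $b$ has no zero in $W'$. Adjacent zeros do not occur in $\mathcal C$, so
$$p_{W\setminus j}-p_W=\eta(F\cap\omega_j).$$
Now $P_j^{-1}F=F$, and $\|P_jb\|<\|b\|$ whenever $b_j\ne0$. Moreover $p_{W'\cup j}>0$, since $j$ has a neighbour. So (B1) gives the strict inequality $\eta(F\cap\omega_j)>z_j\,\eta(F)$. Thus
$$p_W<p_{W\setminus j}-z_jp_{W'},\qquad\text{whereas}\qquad Z_W=Z_{W\setminus j}-z_jZ_{W'} .$$

We show by induction on $|W|$ that $Z_W>0$ and $Z_W/Z_{W\setminus j}>p_W/p_{W\setminus j}$. Multiplying the inductive inequalities along a chain from $W'$ to $W\setminus j$ gives $Z_{W'}/Z_{W\setminus j}\le p_{W'}/p_{W\setminus j}$. Hence
$$\frac{Z_W}{Z_{W\setminus j}}\ \ge\ 1-z_j\frac{p_{W'}}{p_{W\setminus j}}\ >\ \frac{p_W}{p_{W\setminus j}}\ \ge\ 0 .$$
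Therefore $z\in\mathcal S(G)$. ∎

## Appendix C. Proof of Theorem 2: sufficiency

We enlarge the heap prior with rare moves that delete a connected group of variables. Such a move also creates zeros relevant to smaller hypotheses. To balance these, we allow the move to restore some of the deleted directions at random.

Two sets of vertices *touch* if they intersect or are joined by an edge. If $K$ and $L$ do not touch, then $E_K\perp E_L$. In that case $P_K$ and $P_L$ commute, and $P_K$ fixes $E_L$ pointwise.

*Step 1. Pieces.* A *piece* is a pair $(K,I)$, where $K\subseteq V$ is non-empty and connected and $I\subsetneq K$. It acts by
$$b\mapsto P_Kb+\sum_{i\in I}\xi_ir_i,$$
with fresh independent standard normal variables $\xi_i$.

Form heaps on the graph in which two pieces are adjacent when their sets $K$ touch. For a heap $w=(K_1,I_1)\cdots(K_k,I_k)$, let $b_w$ be the result of applying its pieces, from left to right, to a draw from $\Gamma$. Its law $\Gamma_w$ depends only on the heap.

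The *disturbances* of position $s$ are the singletons $\{i\}$ with $i\in I_s$, and the later sets $K_t$ with $t>s$. For connected $J\subseteq K_s$, we say that:

- $s$ *captures* $J$ if every disturbance of $s$ that touches $J$ lies inside $J$;
- $J$ is *at rest* at $s$ if no disturbance of $s$ touches $J$.

If $J$ is at rest, then $b_w\in\omega_J$.

Call $w$ *admissible* if no $K_t$ is captured in the word formed by the first $t-1$ pieces. All these notions are unchanged by exchanging consecutive non-touching pieces.

In an admissible heap, at most one position captures $J$. Indeed, if $s<t$ both did, then $K_t=J$, and $s$ would capture $K_t$ before time $t$.

*Step 2. Weights.* Put $f_{\{j\}}=(1-z_j)/z_j$. Choose $f_K>0$ for each larger connected set $K$. For arbitrary $I$, let $f_I$ be the product over its components, with $f_\emptyset=1$. Given $\delta>0$, we can make these choices in order of size so that
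$$f_I/f_K\le\delta\qquad\text{whenever }I\subsetneq K,\ K\text{ is connected and }|K|\ge2 .$$

Give $(K,I)$ the weight $\pi_Kf_I$, and give a heap the product $\operatorname{wt}(w)$ of the weights of its pieces. The constants $\pi_K$ are defined recursively, as follows.

For connected $J$ and $I\subseteq J$, let $a(I,J)$ be the total weight of the heaps $v$, with all sets inside $J$, for which $(J,I)v$ is admissible. Here we formally allow $I=J$ in the first piece. No set in such a $v$ equals $J$, because the first position captures $J$. So we may define
$$\pi_J=\frac1{f_J\,a(J,J)},\qquad\Lambda_J=\sum_{I\subseteq J}f_I\,a(I,J). \tag{C1}$$
The empty heap shows that $a(J,J)\ge1$, so $\pi_J\le1/f_J$. For singletons, $\pi_{\{j\}}=z_j+z_j^2+\cdots$ and $\Lambda_{\{j\}}=1/z_j$.

We check that these sums are finite. In an admissible heap, successive copies of $(\{j\},\emptyset)$ are separated by another piece touching $j$. So replacing each singleton piece by a run of any positive length produces distinct heaps.

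The total admissible weight is therefore at most the sum over all heaps with weight $z_j$ on singleton pieces and $\delta$ on the other pieces. At $\delta=0$, these weights lie in Shearer's region for the graph of pieces. By continuity they do so for small $\delta>0$, and the sum is then finite by (4).

Each heap $v$ counted by $a(I,J)$ is admissible. By induction on $|J|$, all $a(I,J)$ are finite and all $\pi_J$ are positive. Define the finite measure
$$M=\sum_{w\ \text{admissible}}\operatorname{wt}(w)\,\Gamma_w .$$

*Step 3. The projection identity.* Fix a connected $J$. Let $M_J$ be the part of this sum in which $J$ is at rest. We show that
$$P_JM=\Lambda_JM_J. \tag{C2}$$

Suppose position $s$ of $w$ captures $J$. Let $I=I_s\cap J$, and let $v$ consist of the later pieces that touch $J$. These lie inside $J$ and commute with the other later pieces, so we may move them to the end. Let $w^\circ$ be obtained by deleting $v$ and replacing $I_s$ with $I_s\setminus J$.

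Then $J$ is at rest in $w^\circ$. Using the same random variables for both heaps, we have $b_w-b_{w^\circ}\in E_J$. Also, $I$ and $I_s\setminus J$ do not touch. Hence
$$P_J\Gamma_w=\Gamma_{w^\circ},\qquad \operatorname{wt}(w)=\operatorname{wt}(w^\circ)\,f_I\operatorname{wt}(v).$$

Furthermore, $w$ is admissible exactly when both $w^\circ$ and $(J,I)v$ are. To see this, consider the two kinds of piece.

- A piece outside $v$ either occurs no later than $s$ or does not touch $J$. Its admissibility is unaffected by $I$.
- A set $K_t$ in $v$ is captured by $s$, or by an earlier piece of $v$, exactly when it is captured in $(J,I)v$. The other positions after $s$ cannot capture it. A position before $s$ can capture it only if $K_s\subseteq K_t$. In that case $K_t=J$, and $s$ captures it too.

Conversely, each such triple $(w^\circ,I,v)$ arises from a unique $w$, unless restoring $I$ would make $I_s=K_s$. Since $K_s$ is connected, this exception occurs exactly when $K_s=I=J$.

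Let $M_J'$ be the part of $M_J$ with $K_s=J$. The heaps that capture $J$ thus contribute
$$\Lambda_JM_J-f_J\,a(J,J)\,M_J'$$
to $P_JM$.

The heaps in $M'_J$ arise, once each, by appending $(J,\emptyset)$ to an admissible heap that does not capture $J$. So the heaps that do not capture $J$ contribute $M_J'/\pi_J$. By (C1), the two terms in $M'_J$ cancel. This proves (C2).

It remains to show that $M_J=M|_{\omega_J}$, meaning that there are no accidental zeros. Genericity is used only here.

*Step 4. A non-vanishing lemma.* Let $L_1,\dots,L_m$ be connected sets. The *spread* of a vertex $i$ along this list starts at $D_0=\{i\}$ and evolves as follows.

- If $D_{t-1}\subseteq L_t$, it *dies*, and is empty thereafter.
- Otherwise, if $L_t$ touches $D_{t-1}$, it *absorbs* $L_t$, so that $D_t=D_{t-1}\cup L_t$.
- Otherwise $D_t=D_{t-1}$.

Write vectors as $\sum_lc_lr_l$. The inner product then has matrix $R$, and $P_L$ changes only $c_L$, replacing it with
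$$-R_{LL}^{-1}R_{LL^{\mathsf c}}\,c_{L^{\mathsf c}}. \tag{C3}$$
So $P_{L_t}\cdots P_{L_1}r_i$ has coefficients supported in $D_t$, and a set that does not touch the spread acts trivially.

Suppose the edge entries are negative and each $R_{LL}$ is positive definite. Then $R_{LL}^{-1}$ is strictly positive, as the inverse of an irreducible non-singular M-matrix. The coefficients are therefore non-negative, with support exactly $D_t$. The same holds starting from any non-negative coefficients with connected support.

**Lemma 1 (Generic non-vanishing).** Suppose the spread of $i$ along $L_1,\dots,L_m$ ends in a set touching $j$, and the spread of $j$ along $L_m,\dots,L_1$ does not die. Put $T=P_{L_m}\cdots P_{L_1}$. Then $F=\langle r_j,Tr_i\rangle$ is non-zero for every generic design.

*Proof.* By (C3), $F$ is a rational function over $\mathbb Q$ of the edge entries and diagonal entries of $R$. Rescaling the vectors $r_l$ by positive numbers multiplies $F$ by a positive number. So it suffices to show that $F$ is not identically zero when the diagonal is free.

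The hypotheses can be read from the supports of $Tr_i$ and $T^*r_j$ at any positive definite $R$ with negative edge entries. The following deletions preserve both the hypotheses and $F$.

1. Delete the first set not absorbed by the forward spread. It commutes to the start of the list and fixes $r_i$.
2. Delete the last set not absorbed by the backward spread. It commutes to the end of the list and does not touch $j$.
3. If a set $L$ occurs twice, and every intervening set is inside $L$ or does not touch $L$, delete the second occurrence. This leaves $T$ unchanged.

Repeat until no deletion is possible. If the list is empty, then $i$ touches $j$ and $F=R_{ij}\ne0$.

Otherwise, let $K$ be maximal under inclusion among the listed sets, and suppose it occurs $k$ times. Write
$$T=U_kP_KU_{k-1}\cdots U_1P_KU_0 .$$
Set all edge entries to $-1$. Choose the diagonal on $K$ so that $R_{KK}$ is the Laplacian of the induced graph on $K$ plus $\varepsilon$ times the identity. Make the other diagonal entries large.

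Every other listed set $L$ omits a vertex of $K$. Proper principal submatrices of the Laplacian of a connected graph are positive definite. So $R_{LL}$ remains positive definite at $\varepsilon=0$.

Let $\ell(c)=\sum_{l\notin K}d_lc_l$, where $d_l$ counts the neighbours of $l$ in $K$. In the limit $\varepsilon\to0$,
$$\varepsilon P_Kc\to\frac{\ell(c)}{|K|}\mathbf 1_K,\qquad c^TR\,\mathbf 1_K\to-\ell(c).$$
Write $e_i$ for the coefficient vector of $r_i$, and $U_k^*$ for the product $U_k$ in reverse order. Then
$$\varepsilon^kF\to-|K|^{-k}\,\ell(U_k^*e_j)\,\ell(U_0e_i)\prod_{t=1}^{k-1}\ell(U_t\mathbf 1_K).$$

Each argument of $\ell$ is non-negative, with connected support that touches $K$ and is not contained in $K$. For the first two arguments, this holds because both spreads absorb $K$ without dying. For the others, it holds because no set in $U_t$ contains $K$, and deletion 3 is unavailable. Each support therefore contains a neighbour of $K$ outside $K$. Every factor $\ell(\cdot)$ is positive, so $F$ is not identically zero. ∎

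*Step 5. There are no accidental zeros.* Let $w=(K_1,I_1)\cdots(K_k,I_k)$ be admissible, and suppose $\{j\}$ is not at rest. We show that $(b_w)_j\neq0$ almost surely.

Write the initial draw from $\Gamma$ as $\sum_i\xi_{0,i}r_i$, and put $I_0=V$. Then $(b_w)_j$ is a linear form in variables $\xi_{s,i}$, $i\in I_s$, that have a joint density. It suffices to find one non-zero coefficient.

Run the spread of $j$ backwards along $K_k,K_{k-1},\dots$. Let $s$ be the position at which it dies, with $s=0$ if it survives. Let $L_1,\dots,L_m$ be the sets it absorbs, listed in their original order. The coefficient of $\xi_{s,i}$ is
$$\langle r_j,P_{L_m}\cdots P_{L_1}r_i\rangle,\qquad i\in I_s .$$

Suppose $m=0$. Then some $i\in I_s$ touches $j$, either because $s=0$ or because $\{j\}$ is not at rest at $s$. Its coefficient is $R_{ij}\neq0$.

Now suppose $m\ge1$. A *witness* for $L_t$ is a set that touches $L_t$ without lying inside it, and that is either an earlier $L_{t'}$ or a singleton from $I_s$. Every $L_t$ has a witness:

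- If $s\ge1$, then $L_t\subseteq K_s$. Admissibility supplies an earlier disturbance of $s$ that touches $L_t$ without lying inside it. If this disturbance is the set of a piece, the backward spread absorbs it, so it is some $L_{t'}$.
- If $s=0$, the backward spread is connected and touches $L_t$ without dying. So some vertex outside $L_t$ is adjacent to it, and that vertex lies in $I_0$.

We claim that for each $t$, some $i\in I_s$ has a spread along $L_1,\dots,L_t$ that ends containing $L_t$. If an earlier $L_{t'}$ is a witness, take the latest one and choose $i$ for it by induction. Otherwise take a singleton witness $\{i\}$. The spread of $i$ then contains the witness. It cannot die before step $t$, because the set killing it would be a later witness. At step $t$ it absorbs $L_t$, which proves the claim.

Take $t=m$. Since $L_m$ touches $j$, Lemma 1 gives a non-zero coefficient.

*Step 6. Conclusion.* Almost surely, $(b_w)_j=0$ exactly when $\{j\}$ is at rest. A singleton can be at rest only at the last piece touching it. So adjacent vertices at rest are at rest at the same position. It follows that $M|_{\omega_J}=M_J$ for every connected $J$.

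Normalize $M$ to a prior $\Pi$. By (C2), equation (2) holds for connected $J$, with $q_J=1/\Lambda_J$. In particular, $q_j=z_j$.

If (2) holds for non-touching sets $J$ and $J'$, then
$$\Pi|_{\omega_{J\cup J'}}=q_J\,(P_J\Pi)|_{\omega_{J'}}=q_J\,P_J(\Pi|_{\omega_{J'}})=q_Jq_{J'}\,P_{J\cup J'}\Pi .$$
So (2) holds for every $J$.

Each model has positive probability: use the heap with one piece $(K,\emptyset)$ for each component $K$ of its zero set. The empty heap contributes a positive multiple of $\Gamma$. Theorem 1(a) completes the proof. ∎

## Appendix D. Proof of Theorem 4

Put $z_j=1/(1+A_j)$, and discard the vertices of $C$ with $z_j=0$. If at most one remains, there is nothing to prove. Otherwise, marginalize as in Appendix B. We may then assume that $G$ is complete, that $\nu\ge2$, that (B1) holds with positive $z_j$, and that $\Pi$ is not concentrated at $0$. Suppose for a contradiction that $s=\sum_jz_j>1$.

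*Step 1. A random sequence of projections must often have two zeros.* Each $P_i$ maps $\omega_j$ bijectively onto $\omega_i$, because $r_i\notin\omega_j$. Every $b\neq0$ has $P_1b\ne0$ or $P_1P_2b\neq0$. So (B1) gives $c=\Pi(\omega_1\setminus\{0\})>0$.

Draw $X_0$ from $\Pi$ conditioned on $\omega_1\setminus\{0\}$. Let $X_t=P_{j_t}X_{t-1}$, where the $j_t$ are independent with probabilities $z_j/s$. The chain never reaches $0$.

Let $N(b)$ count the zeros of $b$. By (B1), $\sum_jz_jP_j\Pi\le N\,\Pi$. Induction on $k$ gives, for every Borel set $B$,
$$\mathbb E\left[\mathbb I(X_k\in B)\prod_{t=1}^k\frac{s}{N(X_t)}\right]\le\frac{\Pi(B)}c .$$
Take $B=\mathbb R^\nu$ and apply Jensen's inequality. This yields
$$\liminf_{k\to\infty}\frac1k\sum_{t=1}^k\Pr\{N(X_t)\ge2\}\ \ge\ \frac{\log s}{\log\nu}\ >\ 0. \tag{D1}$$

*Step 2. Finite invariant families of subspaces.* We adapt the maximal mass argument of Furstenberg (1963). Taking limits along a fixed non-principal ultrafilter, define
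$$m_j(B)=\lim_k\frac1k\sum_{t=0}^{k-1}\Pr(P_jX_t\in B).$$
These are finitely additive probabilities on $\omega_j\setminus\{0\}$. They satisfy
$$m_i(B)=\sum_j\frac{z_j}s\,m_j(P_i^{-1}B\cap\omega_j). \tag{D2}$$

By (D1), some $m_j$ gives positive mass to a subspace of dimension at most $\nu-2$. Let $d$ be the least dimension of a subspace with positive mass under any $m_j$. Then $1\le d\le\nu-2$.

Distinct $d$-dimensional subspaces intersect in null sets, so only finitely many exceed any given positive mass. The largest such mass, over all $j$, is therefore attained. Let $\mathcal F_j$ be the finite family of $d$-dimensional subspaces of $\omega_j$ that attain it under $m_j$.

By (D2), the inverse of $P_i:\omega_j\to\omega_i$ maps $\mathcal F_i$ injectively into $\mathcal F_j$, for all $i$ and $j$. Hence all the families are non-empty, and $P_i$ maps $\mathcal F_j$ bijectively onto $\mathcal F_i$.

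*Step 3. No such families exist.* Take $L\in\mathcal F_j$ and $i\neq j$. On $\omega_j$, the map $P_jP_i$ fixes $\omega_i\cap\omega_j$ pointwise and multiplies $P_jr_i$ by $R_{ij}^2\in(0,1)$. It permutes $\mathcal F_j$, so some positive power of it preserves $L$. Subtracting from a vector in $L$ its image under that power shows that
$$L\not\subseteq\omega_i\quad\Longrightarrow\quad P_jr_i\in L. \tag{D3}$$

Suppose $L\subseteq\omega_i$ for some $i\ne j$. Then $L=P_iL$ belongs to $\mathcal F_i$ as well. Choose $l$ with $L\not\subseteq\omega_l$. Applying (D3) in both families shows that $L$ contains
$$P_jr_l-P_ir_l=R_{il}r_i-R_{jl}r_j .$$
This vector is non-zero and orthogonal to $\omega_i\cap\omega_j\supseteq L$, which is impossible.

So $L$ contains $P_jr_i$ for every $i\neq j$. These vectors span $\omega_j$, which contradicts $d\le\nu-2$. Therefore $s\le1$.

Finally, if $\mathrm{BF}_j$ is an e-value, Theorem 1 gives $1/(1+A_j)=q_j$. ∎
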